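# Sample Adaptive MCMC Reaches a Distant Target by Leaving Points Behind

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) fits its proposal to a state of $N$ points, which lets it recover from a poor initialization. We determine how this recovery happens for the Gaussian proposal in the limit $N\to\infty$. We consider one-dimensional targets whose log-density is Lipschitz and equals $-|x|$ up to a bounded term, such as the Laplace and logistic distributions. The points start from a fixed density translated by a large distance $R$, and time is measured in sweeps of $N$ iterations. We prove that the points accelerate and reach the target in order $\sqrt R$ sweeps, while a fraction of order $1/R$ stays at the starting position and keeps the proposal wide. These points remain long after the rest have converged. The sample mean is wrong by a constant for exponentially many sweeps, and the sample variance takes $\exp((1+o(1))R^2/(2v))$ sweeps to settle below any level $v$ greater than the target variance.

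## 1 Introduction

An MCMC method usually starts far from its target distribution $\pi$. An independent proposal is of little use in this phase, since it cannot be designed before the target has been located. SA-MCMC (Zhu, 2019) addresses this by keeping $N$ points, proposing from a distribution with their sample mean and variance, and replacing at most one point per iteration. Zhu reports that it adapts even from a badly matched initial proposal.

It is not obvious why this works. Far from the target, the substitution step mostly removes the worst point. Refitting a Gaussian to the best points is known to shrink its variance so quickly that the points stop moving (Grahl et al., 2005). We therefore ask: *what keeps SA-MCMC moving, and does it leave a trace in the output?*

In this paper, we answer both questions in the large-$N$ limit for one-dimensional targets with Laplace-type tails. After the mean has travelled a distance $d$, a fraction of order $1/d$ of the points is still near the start. These points hold the variance at order $d$, so $d$ grows quadratically in time (Theorem 1). After arrival they are very hard to replace. The distribution of the points becomes close to $\pi$ in total variation while its mean and variance stay wrong, and we find the exact asymptotic law by which both errors eventually decay (Theorem 2).

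## 2 Related work

Zhu (2019) proves that SA-MCMC is reversible for $\pi^{\otimes N}$ and ergodic. He also proves uniform ergodicity when the proposal-to-target ratio is bounded above and below, which excludes our setting. Clarté et al. (2022) study large-population limits of Metropolis-Hastings samplers with collective proposals. They prove exponential convergence on compact spaces with proposal densities bounded above and below. The monotonicity of convex entropies that we use is the standard entropy method, which also underlies their analysis.

Tan and Chen (2026) study Langevin dynamics preconditioned by the population covariance. For the logistic target and a bounded, compactly supported initial density at distance $R$, their bounds give convergence in $\chi^2$ in time $O(R)$. Theorem 2 shows that SA-MCMC behaves very differently.

The variance collapse of Gaussian estimation-of-distribution algorithms on monotone functions (Grahl et al., 2005) is the idea behind our Lemma 5. There the population is exactly Gaussian in each generation, whereas here it retains its whole history.

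An independence sampler sticks in the tails when its proposal is lighter-tailed than the target (Mengersen and Tweedie, 1996; see Brown and Rosenthal, 2024, for adaptive versions). The time $e^{R^2/(2v)}$ is, to leading order, its holding time at distance $R$ under a Gaussian proposal of variance $v$. We show that the adaptation in SA-MCMC moves almost every point to the target but leaves enough of them behind to retain this exponent.

## 3 SA-MCMC from a distant initialization

Let $\mu(S)$ and $\sigma^2(S)$ be the sample mean and variance of $S=(\theta_1,\dots,\theta_N)\in\mathbb R^N$. Let $q(\cdot|S)$ be the Gaussian density with these moments.

**Algorithm 1** One iteration of SA-MCMC (Zhu, 2019)

1. Draw $\theta_{N+1}\sim q(\cdot|S)$.
2. For $n\le N$, form $S_{-n}$ by putting $\theta_{N+1}$ in place of $\theta_n$. Set $S_{-(N+1)}=S$.
3. Move to $S_{-n}$ with probability proportional to $\lambda_n=q(\theta_n|S_{-n})/\pi(\theta_n)$, $1\le n\le N+1$.

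We write $S^{(k)}$ for the state after $k$ iterations and make two assumptions throughout.

**(A1)** $\log\pi$ is Lipschitz on $\mathbb R$, and $\log\pi(x)+|x|$ is bounded.

**(A2)** The initial points are i.i.d. with density $f_0(x)=g(x+R)$, where $R>0$ and $g$ is a fixed bounded density with mean zero and finite variance.

After rescaling, (A1) also covers the flat-prior posterior of a location parameter under Laplace, logistic or Huber errors. Let $m_\pi$ and $\sigma_\pi^2$ be the mean and variance of $\pi$.

For a density $f_t$ with mean $m_t$ and variance $\sigma_t^2$, let $q_t$ be the Gaussian density with the same moments, and write $f_t(A)=\int_Af_t$. The large-$N$ limit is

$$\partial_tf_t=q_t-r_tf_t,\qquad r_t=\frac{q_t}{Z_t\,\pi},\qquad Z_t=\int\frac{q_t}{\pi}f_t. \tag{1}$$

**Proposition 1.** *Equation (1) has a unique solution for all $t\ge0$. For fixed $R$ and $T$, the empirical measure of $S^{(\lfloor Nt\rfloor)}$ converges to $f_t$ in probability as $N\to\infty$, in 2-Wasserstein distance and uniformly over $t\le T$.*

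Our first theorem describes the approach to the target. Let $d_t=m_t+R$ be the distance travelled.

**Theorem 1.** *There are $c,C>0$, depending only on $\pi$ and $g$, with the following property. For every $\eta\in(0,1/2)$ there are $T$ and $R_0$ such that, for $R\ge R_0$ and $T\le t\le R^4$,*

1. $c\min(t^2,R)\le d_t\le C\min(t^2,R)$, *and* $|m_t|\le C\sqrt R$ *once* $t\ge C\sqrt R$;
2. $c\,d_t\le\sigma_t^2\le(1+\eta)d_t/2$;
3. $c/d_t\le f_t([-R-\eta d_t,\,-R+\eta d_t])\le C/d_t$.

Our second theorem covers all later times. Define

$$V_t=\frac{R^2}{2(R+\log t)},\qquad W_t=\max(\sigma_\pi^2,V_t).$$

**Theorem 2.** *There are $c,C>0$, depending only on $\pi$ and $g$, such that as $R\to\infty$, uniformly over $t\ge R^4$,*

1. $\|f_t-\pi\|_1\to0$ *and* $m_t=m_\pi-\sigma_t^2/R+o(1)$;
2. $cW_t\le\sigma_t^2\le(1+o(1))W_t$;
3. $\sigma_t^2=(1+o(1))W_t$ *if* $t\ge e^{CR}$.

*In particular, $m_t-m_\pi\to-1/(2+2\alpha)$ at $t=e^{\alpha R}$ for each fixed $\alpha\ge C$. For each $v>\sigma_\pi^2$,*

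$$\log\sup\{t:\sigma_t^2\ge v\}=(1+o(1))\frac{R^2}{2v}.$$

Proposition 1 transfers this directly to the Markov chain.

**Corollary 1.** *For each $\alpha>0$ there is $c>0$ such that the following holds for every sufficiently large $R$. With probability tending to one as $N\to\infty$,*

$$\mu(S^{(k)})\le m_\pi-c\quad\text{and}\quad\sigma^2(S^{(k)})\ge cR\qquad\text{for all }R^4N\le k\le e^{\alpha R}N.$$

*Hence the SA-MCMC estimate of the mean, averaged over any set of these iterations, has error at least $c$.*

Informally, the mechanism is as follows. A point at distance $y$ behind the mean is removed at a rate proportional to $\exp(y-y^2/(2\sigma_t^2))$, so points more than $2\sigma_t^2$ behind are out of reach. The points within reach cannot sustain a large variance on their own. A fixed share of the variance must therefore come from points out of reach, and points near the start are removed only when $2\sigma_t^2$ is close to $d_t$. This holds $\sigma_t^2$ at order $d_t$. The speed is of order $\sigma_t$, which gives $d_t\asymp t^2$. The appendices contain the proofs.

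## 4 Discussion

In our setting, the points that speed up the adaptation are the ones that later bias the estimates. Probabilities and quantiles are asymptotically correct from time $R^4$ on, so diagnostics based on them need not reveal the problem. The stranded points can be recognized from their log-densities, which are about $-R$.

Our results are one-dimensional and take $N\to\infty$ before $R\to\infty$. We do not bound how large $N$ must be in Corollary 1, and we do not identify the constants in Theorem 1. Gaussian-tailed targets and other proposal families are not covered.

## References

A. Brown and J. S. Rosenthal (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

G. Clarté, A. Diez and J. Feydy (2022). Collective proposal distributions for nonlinear MCMC samplers: mean-field theory and fast implementation. *Electronic Journal of Statistics* 16. arXiv:1909.08988.

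J. Grahl, S. Minner and F. Rothlauf (2005). An analysis of iterated density estimation and sampling in the UMDAc algorithm. *GECCO Late Breaking Papers*.

K. L. Mengersen and R. L. Tweedie (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics* 24, 101–121.

H. Y. Tan and Y. Chen (2026). Affine invariant exponential convergence for covariance preconditioned mean-field Langevin. arXiv:2612.12191.

M. H. Zhu (2019). Sample Adaptive MCMC. *Advances in Neural Information Processing Systems* 32.

## Appendix 1: Proof of the large-$N$ limit

Constants $c,C$ may change from line to line and never depend on $R$ or $t$, except in the proof of Proposition 1. We drop the subscript $t$ when it is clear. Let

$$\rho=rf,\qquad u=f/\pi,\qquad a=\int|x|f.$$

Thus $\rho$ is the probability density of the removed point.

Give signed measures the norm $\int(1+x^2)|d\nu|$. By (A1), $q/\pi$ is bounded and depends smoothly on $(m,\sigma)$ in the supremum norm. The right side of (1) is therefore locally Lipschitz near any probability measure with positive variance, and (1) has a unique local solution. It preserves mass, and variation of constants gives positivity and, for $s\le t$,

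$$e^{-\int_s^tr_\tau d\tau}\Big(f_s+\int_s^tq_\tau d\tau\Big)\le f_t\le f_s+\int_s^tq_\tau d\tau. \tag{2}$$

The moments satisfy

$$m'=-\int(x-m)\rho,\qquad(\sigma^2)'=\sigma^2-\int(x-m)^2\rho\le\sigma^2-(m')^2. \tag{3}$$

Integrating and using Cauchy-Schwarz,

$$\sigma_t^2\le e^{t-s}\sigma_s^2,\qquad(m_t-m_s)^2\le(t-s)\Big(\sigma_s^2+\int_s^t\sigma_\tau^2d\tau\Big). \tag{4}$$

**Lemma 1.** *(a) With $y=|x-m|$,*

$$r(x)\le Ce^{|x|-a-y^2/(2\sigma^2)}\le Ce^{y-y^2/(2\sigma^2)}.$$

*In particular, $r(x)\le Ce^{-\Delta}$ if $y\ge2\sigma^2+\Delta$ and $\Delta\ge0$.*

*(b) $1/\sigma_t\le C(1+t)$ and $f_t\le C(1+t)^2$.*

*Proof.* Jensen's inequality gives $\log Z\ge\int f\log(q/\pi)\ge a-\log\sigma-C$. Together with $a\ge|m|$, this proves (a).

For (b), let $z=(x-m)/\sigma$. The density $\rho$ is proportional to $fe^{-z^2/2}\pi(m)/\pi(x)$. For $\sigma\le1$, the Lipschitz assumption gives $|\pi(m)/\pi(x)-1|\le C\sigma|z|e^{C|z|}$. Since $\int z^2f=1$, Jensen's inequality gives $\int e^{-z^2/2}f\ge e^{-1/2}$, and Chebyshev's association inequality gives $\int z^2e^{-z^2/2}f\le\int e^{-z^2/2}f$. Hence $\int z^2\rho\le1+C\sigma$ when $\sigma$ is below a small constant. By (3), $(1/\sigma)'\le C$ at such times. This bounds $1/\sigma_t$, and (2) then bounds $f_t$. ∎

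*Proof of Proposition 1.* By (4) and the proof of Lemma 1, the quantities $m,\sigma,1/\sigma,1/Z$ stay bounded on bounded time intervals. So the solution is global.

Fix $R$ and $T$. Stop the chain when $(\mu(S),\sigma(S))$ first differs from $(m_t,\sigma_t)$ by $\frac12\min_{s\le T}\sigma_s$. Before stopping, $N^{-1}\sum_{n\le N}\theta_n^2\le C$. The event $|\theta_{N+1}|>\log N$ has superpolynomially small probability and is negligible below. Off this event, uniformly in $n$,

$$\lambda_n\le Ce^{-c\theta_n^2},\qquad\lambda_n=q(\theta_n|S)/\pi(\theta_n)+o(1).$$

Indeed, if $|\theta_n|\le N^{1/4}$, the moments of $S_{-n}$ differ from those of $S$ by $O(N^{-1/2})$. For the other points, the moments of $S_{-n}$ are still bounded, so both weights are at most $Ce^{-c\theta_n^2}$. Jensen's inequality gives $N^{-1}\sum_n\lambda_n\ge c$.

Let $\nu$ be the empirical measure, and let $h$ be continuous with $|h|\le1+x^2$. In one iteration, the expected change of $\int h\,d\nu$ is

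$$\frac1N\left(\int hq-\frac{\int h\,(q/\pi)\,d\nu}{\int(q/\pi)\,d\nu}+o(1)\right),\qquad q=q(\cdot|S),$$

and the conditional second moment of the change is $O(N^{-2})$. By Doob's inequality, the martingale part vanishes uniformly over $NT$ iterations.

The measure $\nu$ is bounded by its initial value plus mass $1/N$ at each proposed point, so $x^2$ is uniformly integrable in probability. The stopped processes are therefore tight in the 2-Wasserstein topology. Every limit is continuous and solves (1) weakly until it is stopped. Its coefficients $m,\sigma,Z$ are continuous, so solving (1) as a linear equation shows that it is also a solution in the norm above. By uniqueness it equals $f_t$, and the probability of stopping tends to zero. ∎

## Appendix 2: Entropy estimates

For convex $\Phi$, equation (1) and the identity $Z=\int uq$ give

$$\frac d{dt}\int\Phi(u)\pi=\int\Phi'(u)(q-\rho)=-\frac1Z\operatorname{Cov}_q(\Phi'(u),u)\le0. \tag{5}$$

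We use this for $u\log u$, for $u\log_+^2u$, and (at almost every time) for $(u-\lambda)_+$. The differentiation is justified because, by (2) and Lemma 1, $|\log u|/(1+x^2)$ is bounded locally uniformly in $t>0$. The three functionals are continuous at $t=0$.

Let $H_t=\int f_t\log u_t$ and $h_t=H_0-H_t$. We have $H_0\le R+C$. Since Gaussians maximize entropy at given variance, $H_t\ge a_t-\log\sigma_t-C$. Hence

$$0\le h_t\le d_t+\log\sigma_t+C. \tag{6}$$

**Lemma 2.** *There is $C_0$ such that $h'\ge c(1+\sigma)$ whenever $a\ge\sigma+C_0$.*

*Proof.* By (5), $h'=\mathrm{KL}(q\|\rho)+\mathrm{KL}(\rho\|q)$. We have $|m|\ge a-\sigma\ge C_0$, and by reflection we may assume $m<0$. On $[m+\sigma/4,m+\sigma/2]$ we have $a-|x|\ge\sigma/4$. The variational formula for relative entropy and Lemma 1(a) give

$$\mathrm{KL}(q\|\rho)\ge\int(a-|x|)_+\,q-\log\int e^{(a-|x|)_+}\rho\ge c\sigma-C.$$

This settles the case $\sigma\ge\sigma_*$ for a constant $\sigma_*$.

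For $\sigma\le\sigma_*$, let $I_0=[m-2\sigma,m+2\sigma]$ and $I_1=I_0+L\sigma$, with $L\ge4$. Take $C_0\ge(L+2)\sigma_*$, so that both intervals lie in $(-\infty,0]$. Then $\sup_{I_0}\pi\le C\inf_{I_1}\pi$, with $C$ independent of $L$, while $f(I_0)\ge3/4$ and $f(I_1)\le(L-2)^{-2}$. For a large fixed $L$, the average of $\rho/q=u/Z$ over $I_1$ is thus at most half its average over $I_0$. One of these averages differs from 1 by at least $1/3$, so $\|\rho-q\|_1\ge c$. Pinsker's inequality finishes the proof. ∎

Call $(t,K)$ *admissible* if $t\le K^{10}$ and $\sigma_s\le K$ for all $s\le t$. In Lemmas 3–5, $K$ is sufficiently large, and $o(1)$ refers to $K\to\infty$, uniformly in $R$ and admissible $t$.

**Lemma 3.** *Let $(t,K)$ be admissible and $s\le t$. Then:*

*(a) $\sqrt{m_t^2+\sigma_t^2}\le\sqrt{m_s^2+\sigma_s^2}+C\log K$.*

*(b) $|m_t|\le|m_s|+2K$, $\;m_t\le2K$, and $m_s\le m_t+4K$.*

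*(c) For each fixed $\delta>0$,*

$$\int_{x<-R-\delta K^2}\big(K^4+(x+R)^2\big)f_t+\int_{x>m_t+\delta K^2}(x-m_t)^2f_t=o(1).$$

*Proof.* By (A1), $\log_+u$ differs from $|x|$ by at most $|\log f|+C$. Lemma 1(b) gives $\log f\le C\log K$. With $p=K^{-1}e^{-|x-m|/K}$, we have

$$\log_+(1/f)\le\log K+|x-m|/K+\log_+(p/f),\qquad f\log_+^2(p/f)\le p.$$

Hence $\|\log_+u\|_{L^2(f)}=\sqrt{m^2+\sigma^2}+O(\log K)$ on $[0,t]$. The left side is nonincreasing by (5), which proves (a) and the first claim in (b).

Since $m_0<0$, the mean can be positive only after it has vanished, and from then on $|m|\le2K$. The rest of (b) follows.

For (c), apply (2) from time 0. Each $q_s$ has standard deviation at most $K$ and mean in $[-R-4K,m_t+4K]$, so the proposals contribute $O(e^{-cK^2})$. The contribution of $f_0$ is $o(1)$ because $g$ has finite variance. ∎

**Lemma 4.** *Fix $\delta>0$. Let $(t,K)$ be admissible, with $\sigma_t\ge\delta K$ and $\rho_t(|x-m_t|\le2K)\ge1/2$. Then*

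$$f_t\big(8K\le m_t-x\le2\sigma_t^2-8K\big)\le e^{-K}.$$

*If $m_t\ge-2K$, the same bound holds with $x-m_t$ in place of $m_t-x$. The condition on $\rho_t$ holds whenever $(\sigma^2)'\ge-\sigma^2$ at time $t$.*

*Proof.* The supremum of $r$ over $|x-m|\le2K$ is at least $1/2$, so $\sigma Z\le Ce^{|m|+2K}$. For $x=m-y$, the bound $m\le2K$ gives $|x|\ge|m|+y-4K$. Therefore

$$r(x)\ge c\exp\big(y-y^2/(2\sigma^2)-6K\big).$$

The exponent is concave in $y$ and is at least $2K-32/\delta^2$ at both ends of the stated interval. So $r\ge e^K$ there, and the bound follows from $\int rf=1$. The second claim is symmetric. The last follows from (3) and Markov's inequality. ∎

## Appendix 3: Proof that nearby points cannot sustain the variance

**Lemma 5.** *There is $\gamma\in[1/2,1)$ such that every admissible $(t,K)$ with $K$ sufficiently large satisfies*

$$B_t:=\int\chi(x-m_t)f_t\le\gamma K^2,\qquad\chi(y)=\min(y^2,K^4/4).$$

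*Proof.* Otherwise there is a sequence of counterexamples with $K\to\infty$ and $\gamma\to1$. In each, replace $t$ by the first time at which $B_t=\gamma K^2$. Then $B_t'\ge0$ and $\sigma_t/K\to1$, and (4) gives $t\ge1$. We write $m=m_t$ and $y=x-m$.

*Step 1: removal takes place close to the mean.* Let $P=\int\chi(y)\rho_t$. Then

$$0\le B_t'\le K^2-P-m'\int\chi'(y)f_t.$$

Since $\int yf_t=0$, we have $|\int\chi'(y)f_t|=2|\int_{|y|\ge K^2/2}yf_t|\le4$. Also $|y|\le4\sqrt{\chi(y)}$ for $|y|\le2K^2$, and $r_t\le C$ for larger $|y|$ by Lemma 1(a). Thus (3) gives $|m'|\le4\sqrt P+C$, and so $P\le(1+o(1))K^2$.

By Markov's inequality, Lemma 4 applies at time $t$. Moreover, $\rho_t(|y|\le(1+\varepsilon)K)$ is bounded below for each fixed $\varepsilon>0$. As in the proof of Lemma 4, this gives

$$\log Z_t\le|m|+(1+o(1))K. \tag{7}$$

*Step 2: the points have a sharp edge.* Let $w=\min_{s\le t}\log Z_s$ and $F=f_0+\int_0^tq_s\,ds$. We claim that

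$$f_t=(1-o(1))F\ \text{ uniformly on }\{|x|\le w-\sqrt K\},\qquad f_t(|x|\ge w+\sqrt K)=o(1). \tag{8}$$

The first statement follows from (2), since Lemma 1(b) gives $r_s(x)\le K^Ce^{|x|-w}$.

For the second, let $s$ attain the minimum. Then

$$e^w=Z_s\ge\frac cKe^{w+\sqrt K/2-K^{1/4}/2}\,f_s\big(|x|\ge w+\tfrac12\sqrt K,\ |x-m_s|\le K^{1/8}\sigma_s\big).$$

Together with Chebyshev's inequality, this shows $f_s(|x|\ge w+\frac12\sqrt K)=o(1)$. Let $\lambda=e^{w+3\sqrt K/4}$. Because $u_s\le K^Ce^{|x|}$, we get $\int(f_s-\lambda\pi)_+=o(1)$. By (5) the same holds at time $t$. Finally, $\lambda\,\pi(|x|\ge w+\sqrt K)=o(1)$, which proves (8).

*Step 3: the limiting shape.* Pass to a subsequence along which the law of $z=y/K$ under $f_t$ converges weakly to a law $\nu$, which has mean zero, and

$$|m|/K\to\beta\in[0,\infty],\qquad(w-|m|)/K\to b.$$

Lemma 3(a), with $\sigma_t/K\to1$ and $\sigma_s\le K$, gives $\sqrt{1+m^2/K^2}\le\sqrt{1+m_s^2/K^2}+o(1)$. Hence $|m|\le|m_s|+o(K)$ uniformly in $s\le t$. If $\beta>0$, the mean has therefore never vanished, and

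$$m<0,\qquad m_s\le m+\zeta K\ \text{ for all }s\le t,\qquad\text{where }\zeta\to0. \tag{9}$$

For every value of $\beta$, (8) now shows that $\nu$ is supported on $[-b,b+2\beta]$. Its mean is zero, so $b\ge0$, and (7) gives $b\le1$.

We next show that

$$\int z^2\,d\nu=1,\qquad\int_{z>0}(z^2-1)\,d\nu\le0. \tag{10}$$

Since $\sigma_t^2-B_t=o(K^2)$, the region $|y|\ge K^2$ contributes $o(K^2)$ to $\sigma_t^2$. By Lemma 4, so does the region $8K\le-y\le K^2$. If $\beta=0$, Lemma 4 also covers $8K\le y\le K^2$, and $\nu$ is supported on $[-1,1]$. This proves (10) for $\beta=0$.

Suppose $\beta>0$. By (9) with $s=0$, the contribution of $f_0$ to $\int_{z>\varepsilon}(1+z^2)f_t$ is $o(1)$ for each $\varepsilon>0$. Let $k(z)$ be the density of $\int_0^tq_s\,ds$ in the variable $z$. By (9) and $\sigma_s\le K$, the function $k(z)e^{(z-\zeta)^2/2}$ is nonincreasing for $z\ge\zeta$. By (8), $\int_{\varepsilon/2}^\varepsilon k\le1+o(1)$ for $0<\varepsilon<b+2\beta$. Hence

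$$k(z)\le C_\varepsilon e^{-(z-\zeta)^2/2}\qquad(z\ge\varepsilon).$$

Since $f_t\le F$, the function $z^2$ is uniformly integrable on $z>0$ too, which gives the first part of (10). By (8) and Helly's theorem, $\nu$ has a density $e^{-z^2/2}\ell(z)$ on $(0,\infty)$, where $\ell$ is nonincreasing and vanishes beyond $b+2\beta$. The second part of (10) follows from $(z^2-1)\ell(z)\le(z^2-1)\ell(1)$ and $\int_0^\infty(z^2-1)e^{-z^2/2}dz=0$.

*Step 4: the contradiction.* By (10), $\int_{[-b,0]}(z^2-1)\,d\nu\ge0$, so $\nu((-1,0])=0$. A law with mean zero has mass on $(-\infty,0]$, so $b=1$. The first part of (8) therefore applies on $z\in[-2/3,-1/3]$. For $s\in[t-1,t]$, (4) gives $K/2\le\sigma_s\le K$ and $|m_s-m|\le2K$. So $F$ gives this interval mass at least $c$, and $\nu([-2/3,-1/3])\ge c$. This is a contradiction. ∎

## Appendix 4: Proof of acceleration

*Proof of Theorem 1.* Let $D_t=\max_{s\le t}d_s$. All times in this proof are at most $R^4$, and $R$ is sufficiently large.

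*Step 1: an upper bound on the variance.* We show that for each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with

$$2\sigma_t^2\le(1+\varepsilon)D_t+C_\varepsilon. \tag{11}$$

Take $C_\varepsilon$ large, suppose $t$ is the first time of equality, and put $K=\sigma_t$. Then $K$ is large, $\sigma_s\le K$ for $s\le t$, and $(\sigma^2)'\ge0$ at $t$.

The pair $(t,K)$ is admissible. If $D_t\ge R/2$, then $t\le R^4\le256K^8$. Otherwise $a_s\ge R/2\ge\sigma_s+C_0$ on $[0,t]$, and Lemma 2 and (6) give $ct\le D_t+\log K+C\le CK^2$.

By Lemma 5, the region $|x-m_t|>K^2/2$ contributes at least $(1-\gamma)K^2$ to the variance. Its right part contributes $o(1)$ by Lemma 3(c). Its left part contributes $o(1)$ up to distance $2K^2-8K$, by Lemma 4. Beyond that distance,

$$x\le-R+D_t-2K^2+8K\le-R-\varepsilon K^2/2,$$

and Lemma 3(c) again gives $o(1)$. This contradiction proves (11).

The admissibility argument, applied with (11), now shows that

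$$t\le C(1+D_t)^4. \tag{12}$$

For large $t$, the pair $(t,\sqrt{D_t})$ is thus admissible. Lemma 3(b) gives

$$D_t-4\sqrt{D_t}\le d_t\le D_t,\qquad D_t\le R+2\sqrt{D_t}. \tag{13}$$

*Step 2: the upper bound is nearly attained.* Let $\kappa=(1-\gamma)/10$ and fix $\eta\in(0,\kappa]$. Call $s$ a *contact time* if $2\sigma_s^2\ge(1-\eta)D_s$. Fix a large $s_0$, depending on $\eta$. We claim that $[s_0,T]$ contains a contact time, for some $T$ independent of $R$.

By (4) and Lemma 1(a), $r$ is bounded on $[0,s_0]$ uniformly in $R$. Hence $f_{s_0}(x\le-R)\ge c$. Suppose $[s_0,T]$ has no contact time. Then (13) and Lemma 1(a) give $r_\tau(x)\le Ce^{-\eta D_\tau/2}$ for $x\le-R$ and $\tau\in[s_0,T]$. By (12) and (2), $f_T(x\le-R)$ is bounded below independently of $T$ and $R$. So $\sigma_T^2\ge cd_T^2$, which contradicts (11)–(13) for large $T$.

*Step 3: points remain near the start.* Let $t\ge T$. Let $s$ be the last contact time in $[s_0,t]$, put $D=D_s$, and let $t'$ be the last time in $[s,t]$ with $D_{t'}\le(1+\kappa)D$. Set

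$$K^2=(1+2\kappa)D/2,\qquad x_0=-R+\eta(1+\kappa/2)D,$$
$$A=(-\infty,x_0],\qquad G=[x_0,-R+7D/8].$$

By (11) with $\varepsilon=\kappa/2$ and (12), the pair $(t',K)$ is admissible.

Let $s'\le s$ be the last time at which $(\sigma^2)'\ge-\sigma^2$. It exists and lies in $[s-1,s]$, since otherwise $\sigma_{s-1}^2\ge e\sigma_s^2>K^2$. We have $\sigma_{s'}\ge\sigma_s$, and $d_{s'}=D+O(K)$ by (4) and (13). The interval in Lemma 4 at time $s'$ therefore contains $G$. All later proposals up to time $t'$ have mean at least $-R+D-O(K)$. So (2) gives $f_\tau(G)\le2e^{-K}$ for $\tau\in[s,t']$.

For these $\tau$, the region $x<m_\tau-K^2/2$ lies in $A\cup G$. Lemmas 5 and 3(c) give

$$\sigma_\tau^2\le\gamma K^2+4D^2f_\tau(A)+o(1).$$

Each $\tau\in[s,t']$ thus falls into one of two cases.

- If $2\sigma_\tau^2\ge(1-3\kappa)D$, then $\sigma_\tau^2-\gamma K^2\ge\frac52\kappa D$, so $f_\tau(A)\ge\kappa/(2D)$. This case holds at $\tau=s$.
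- Otherwise, since $m_\tau-x\ge(1-2\kappa)D$ on $A$, Lemma 1(a) gives $r_\tau\le Ce^{-\kappa D}$ on $A$.

A time $\tau\in(t',t]$ is not a contact time and has $D_\tau\ge(1+\kappa)D$. For $x\in A$,

$$m_\tau-x-2\sigma_\tau^2\ge\eta D_\tau-\eta(1+\kappa/2)D-4\sqrt{D_\tau}\ge c_\eta D_\tau.$$

So $r_\tau\le Ce^{-c_\eta D_\tau}$ on $A$ from the last occurrence of the first case until time $t$. By (12), the time integral of this bound is at most $\log2$ if $s_0$ is large. Then (2) gives

$$f_t(x\le-R+2\eta D_t)\ge f_t(A)\ge\frac{\kappa}{4D_t}.$$

By Lemma 3(c), the mass to the left of $-R-2\eta D_t$ is $o(D_t^{-2})$. In view of (13), this proves the lower bounds in parts 2 and 3 after renaming $\eta$. The upper bounds follow from (11) and Chebyshev's inequality. The constants do not depend on $\eta$.

*Step 4: the speed.* By (4) and (11), $D_t\le Ct\sqrt{1+D_t}$ for $t\ge1$. With (13), this gives $D_t\le C\min(t^2,R)$.

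Let $t_*$ be the first time after $T$ at which $a\le\sigma+C_0$. On $[T,t_*]$, (6) gives $h_t\le2D_t$, so Lemma 2 and part 2 give $h'\ge c\sqrt{D_t}\ge c\sqrt h$. Hence $D_t\ge c(t-T)^2$ on this interval, and $t_*\le C\sqrt R$. At $t_*$ we have $|m|\le C\sqrt R$, and Lemma 3(b) extends this to $[t_*,R^4]$. Replacing $T$ by $2T$ proves part 1. ∎

## Appendix 5: Proof of the long-time law

*Proof of Theorem 2.* Fix a small $\eta>0$ and let $R\to\infty$. Here $c$ and $C$ may depend on $\eta$. The constants $c_*$, $C_*$, $C_1$ and those in $O(\cdot)$ do not. Let

$$A=[-(1+\eta)R,-(1-\eta)R],\qquad I=[-R^{0.6},R^{0.6}],\qquad U=\mathbb R\setminus(A\cup I),$$

and let $M_t=f_t(A)$, $t_1=R^2$ and $t_2=R^4/2$. By (11) and (13), $K=\sqrt R$ is admissible up to time $R^4$. Theorem 1 gives

$$c_*\le RM_t\le C_*,\qquad c_*R\le\sigma_t^2\le R,\qquad|m_t|\le C_*\sqrt R\qquad(t_1\le t\le R^4). \tag{14}$$

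*Step 1: the region $U$ is almost empty.* We show that

$$\int_U(R^2+x^2)f_{t_1}=o(1). \tag{15}$$

To the left of $A$, this is Lemma 3(c). To the right of $I$, it follows from (2), the bound $m_s\le2\sqrt R$, and the finite variance of $g$.

For $x$ between $A$ and $I$, let $\tau\le t_1$ be the first time at which $m_\tau=x+R^{0.6}/2$. Then $d_\tau\ge\eta R$, so $\tau\to\infty$ by (4), and $\sigma_\tau^2\ge cR$ by Theorem 1. Let $s\le\tau$ be the last time at which $(\sigma^2)'\ge-\sigma^2$. Then $\sigma_s\ge\sigma_\tau$ and $\tau-s\le C$, so $|m_s-m_\tau|\le C\sqrt R$. Lemma 4 gives $f_s([x-1,x+1])\le e^{-\sqrt R}$. By (2) and Lemma 3(b), $f_{t_1}([x-1,x+1])\le e^{-cR^{0.2}}$. Summing over these intervals proves (15).

*Step 2: the excess over the target.* Let $\lambda=1+\eta$ and define

$$e_t=(f_t-\lambda\pi)_+,\qquad\Psi_t=\int e_t,\qquad E_t=\int_Ie_t,\qquad k_t=\int r_te_t.$$

By (5), $\Psi$ is nonincreasing. From $1=\int rf\le\lambda/Z+k$ we get $1-\lambda/Z\le k$. Equation (1) can be written as

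$$\partial_t(f-\lambda\pi)=(1-\lambda/Z)q-r(f-\lambda\pi).$$

It follows that

$$e_t\le e_{t_1}+\int_{t_1}^tk_sq_s\,ds,\qquad\Psi'\le-k\,q(u\le\lambda). \tag{16}$$

Choose $C_1$ large and work, for now, on the largest interval starting at $t_1$ on which

$$1/C_1\le\sigma\le C_1\sqrt R,\qquad|m|\le C_1\sigma. \tag{17}$$

By (14), this interval contains $[t_1,R^4]$. Markov's inequality gives $\pi(u\le\lambda)\ge\eta/\lambda$, so $\{u\le\lambda\}$ meets a fixed bounded interval in Lebesgue measure at least $c$. Thus $q(u\le\lambda)\ge c/\sqrt R$. By (15), (16) and the Gaussian tail bound,

$$\int_{t_1}^tk_s\,ds\le C\sqrt R,\qquad\int_U(R^2+x^2)e_t=o(1). \tag{18}$$

Since $\pi(A)$ is exponentially small, $\Psi=M+E+o(R^{-2})$.

If $k\le1/2$, then $Z\le2\lambda$. Hence

$$k\ge\min\Big\{\frac12,\ \frac c{\sqrt R}\int e_t(x)\exp\Big(|x|-\frac{(x-m)^2}{2\sigma^2}\Big)dx\Big\}. \tag{19}$$

By (17), $(x-m)^2/(2\sigma^2)\le x^2/\sigma^2+C$. Restricting the integral to $I$ gives

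$$k\ge\exp(-CR^{1.2})E\ \text{ always},\qquad k\ge cR^{-1/2}E\ \text{ if }\sigma^2\ge R^{0.6}. \tag{20}$$

By (14), (18) and (20), the inequality $E\ge R^{-2}$ holds for a total time of at most $CR^3$ within $[t_1,t_2]$. It therefore fails at some time in this interval. By monotonicity, $\Psi_t\le C_*/R$ for all $t\ge t_2$.

Now write $f=\min(f,\lambda\pi)+e$. The function $\lambda\pi-\min(f,\lambda\pi)$ lies between $0$ and $\lambda\pi$ and has mass $\eta+\Psi$. By Cauchy-Schwarz, the first two moments of $\min(f,\lambda\pi)$ are within $O(\sqrt\eta)$ of those of $\pi$. With (18), we obtain for $t\ge t_2$

$$\begin{aligned}\|f_t-\pi\|_1&=O(\eta),\\ m_t&=m_\pi-RM_t+O(\sqrt\eta),\\ \sigma_t^2&=\sigma_\pi^2+(1+O(\eta))R^2M_t+\int_Ix^2e_t+O(\sqrt\eta),\end{aligned} \tag{21}$$

where $0\le\int_Ix^2e_t\le R^{1.2}E_t$. In particular, $|m_t|\le C_*$ and $\sigma_\pi^2/2\le\sigma_t^2\le C_*R$. For large $C_1$, these bounds are strictly stronger than (17). By continuity, (17)–(20) hold for all $t\ge t_1$, and (21) holds for all $t\ge t_2$. Since $\eta$ is arbitrary, part 1 follows from (21).

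*Step 3: a lower bound on the stranded mass.* Let $t_2\le s_0\le t$. At any $s\in[s_0,t]$ with $\sigma_s^2\le(1-8\eta)V_t$, Lemma 1(a) shows that on $A$

$$r_s\le C\exp\Big((1+2\eta)R-\frac{(1-2\eta)^2}{1-8\eta}(R+\log t)\Big)\le\frac{Ce^{-2\eta R}}t.$$

By (2), $M$ loses only a fraction $o(1)$ over an interval of such times. Apply this from the last time in $[s_0,t]$ at which $\sigma^2\ge(1-8\eta)V_t$, using (21) at that time. If there is no such time, apply it from $s_0$. We obtain

$$R^2M_t\ge(1-O(\eta))\min\big\{R^2M_{s_0},\ (1-8\eta)V_t-\sigma_\pi^2-R^{1.2}\Psi_{s_0}\big\}-O(\sqrt\eta). \tag{22}$$

Take $s_0=t_2$, so that $R^{1.2}\Psi_{s_0}=O(R^{0.2})$. If $\log t\le R^{1.5}$, then $V_t\ge\sqrt R/4$, and (22) gives

$$R^2M_t\ge(1-O(\eta))\min(c_*R,V_t). \tag{23}$$

In particular, $\sigma_t^2\ge R^{0.6}$ whenever $t\ge t_2$ and $\log t\le R^{1.3}$.

*Step 4: an upper bound on the excess.* Let $t\ge R^4$. By (21), we can choose $C_*\ge1$ so that, with

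$$\psi=(V_t-\sigma_\pi^2)_++C_*(\eta V_t+\sqrt\eta),$$

the inequality $R^2M_s\ge\psi$ implies $\sigma_s^2\ge(1+8\eta)V_t$ for $s\ge t_2$. We claim that

$$R^2\Psi_t\le\psi+2\eta. \tag{24}$$

If not, then by monotonicity of $\Psi$, every $s\in[t_2,t]$ has $R^2E_s\ge\eta$ or $R^2M_s\ge\psi$.

In the first case, (20) gives $k_s\ge cR^{-5/2}$ if $\log t\le R^{1.3}$, and $k_s\ge\exp(-CR^{1.2})$ otherwise. In the second case, the exponent in (19) is, on $A$, at least

$$(1-\eta)R-\frac{(1+2\eta)^2}{1+8\eta}(R+\log t)\ge\eta R-\log t.$$

Then $k_s\ge\min(1/2,\,cR^{-5/2}e^{\eta R}/t)$.

In every case $k_s\ge R/t$ for large $R$. Since $t-t_2\ge t/2$, we get $\int_{t_2}^tk_s\,ds\ge R/2$, which contradicts (18). This proves (24). Combining it with (21),

$$\sigma_t^2\le(1+O(\sqrt\eta))W_t\qquad(t\ge R^4).$$

*Step 5: the matching lower bound.* Take $s_0=\exp(R^{1.5})$. By (23), $R^2M_{s_0}\ge(1-O(\eta))V_{s_0}$. By (24), $R^{1.2}\Psi_{s_0}=o(1)$. For $t\ge s_0$, (22) and (21) therefore give

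$$\sigma_t^2\ge(1-O(\sqrt\eta))W_t.$$

For $R^4\le t\le s_0$ we have $W_t=V_t\le R/2$, and (23) and (21) give $\sigma_t^2\ge(1-O(\sqrt\eta))\min(c_*R,V_t)$. The minimum is at least a fixed multiple of $V_t$, and it equals $V_t$ once $\log t\ge R/(2c_*)$. Letting $\eta\to0$ proves parts 2 and 3. The two final statements of the theorem follow by substituting into the definition of $W_t$. ∎
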